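\documentclass[conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\cX}{{\mathcal X}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\one}{{\mathbf 1}}
\DeclareMathOperator{\supp}{supp}
\allowdisplaybreaks

\begin{document}

\title{Linear perfect codes are optimal coset codes of every R\'enyi order against a $q$-ary symmetric eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a wiretap channel with a noiseless main channel and a $q$-ary symmetric eavesdropper. Pathegama and Barg showed that coset schemes built on universally optimal codes minimize the $\alpha$-mutual information for $\alpha=2,\infty$, and asked about other orders, in particular about Shannon information. We prove that a linear code whose distance is at least twice the number of nonzero weights of its dual is optimal for every $\alpha\in(0,\infty]$ and every error probability in $(0,1-1/q)$. This covers the Hamming and Golay codes, the extended binary Hamming codes, and the extended Golay codes. Optimality holds among all zero-error encoders with a uniform channel input, linear or not. It holds among all zero-error stochastic encoders if leakage is measured relative to the uniform output distribution. Universal optimality alone is not sufficient: for each finite $\alpha>0$ other than $2$, one of two explicit MDS codes fails to be optimal.
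\end{abstract}

\section{Introduction}

In the wiretap channel of Wyner \cite{wyner}, a sender encodes a uniformly distributed message $M$ into a random word $X$ of length $n$, and an eavesdropper sees a noisy version $Z$ of this word. We assume throughout that the intended receiver sees $X$ itself and that the eavesdropper's channel is the $q$-ary symmetric channel ($q$SC). The usual encoder identifies the messages with the cosets of an additive code $C$ and sends a random element of the chosen coset. For a fixed length and a fixed number of messages, one would like to know which encoder reveals the least about $M$.

Exact answers are rare. For erasure channels, the optimality of Hamming and related codes was studied in \cite{pfister,swain}. For the binary symmetric channel, Nikkhah et al.\ \cite{nikkhah} gave a linear programming bound on the equivocation, which is attained when each message has two codewords. The closest result to ours is due to Pathegama and Barg \cite{PB}. They expressed the leakage of orders $\alpha=2$ and $\alpha=\infty$ through the potential energy of $C$, and concluded that the \emph{universally optimal} (UO) codes of \cite{AB,CK,CZ} give the best coset schemes for these two orders. They left open the remaining orders, including the Shannon information $I(M;Z)$. For those orders the leakage is no longer a function of the distance distribution.

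In this paper we answer their question in two parts. First, we derive a lower bound on the leakage of every order $\alpha\in(0,\infty]$, valid for every length and every number of messages, and show that it is attained by a class of codes that we call \emph{fractionally perfect} (Theorems~\ref{thm:main} and~\ref{thm:bound}). The class contains the perfect codes and several other families of UO codes. For instance, among all partitions of $\{0,1\}^{24}$ into $4096$ equal bins, the cosets of the extended Golay code give the smallest $I(M;Z)$, for every crossover probability $p\in(0,1/2)$. The bound also applies to encoders with unequal bins and nonuniform randomization, provided that their leakage is measured relative to the uniform output distribution.

Second, some restriction on the code is unavoidable. Among the orders $\alpha\in(0,\infty]$, only $2$ and $\infty$ have the property that every additive UO code is optimal (Theorem~\ref{thm:mds}).

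\section{Preliminaries}

\subsection{Codes and channels}

The alphabet is an abelian group of order $q\ge2$, such as $\Z_q$ or $\ff_q$, and $\cX$ is the group of words of length $n$. A code is a subset of $\cX$, and it is \emph{additive} if it is a subgroup. We write $|x|$ for the Hamming weight, $P_C$ for the uniform distribution on $C$, and $U=P_{\cX}$. For real functions on $\cX$ put $\langle f,g\rangle=\sum_xf(x)g(x)$ and $(f*g)(z)=\sum_xf(z-x)g(x)$. Let $b_j$ be the indicator of the ball $\{|x|\le j\}$, with $b_{-1}=0$. The sphere and the ball of radius $j$ have sizes $S_j=\binom nj(q-1)^j$ and $V_j=S_0+\dots+S_j$.

The channel $q$SC$(p)$ adds to $X$ an independent noise vector with distribution $\beta_p(x)=(1-p)^{n-|x|}(p/(q-1))^{|x|}$. We always take $0<p<1-1/q$. It is convenient to view $\beta_p$ as a heat kernel. Let
\[
(\Delta f)(x)=\sum_{x':\,|x'-x|=1}\big(f(x')-f(x)\big),\qquad h_t=e^{t\Delta}b_0 .
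\]
The operator $\Delta$ is symmetric and commutes with convolutions, and a character of weight $i$ is its eigenfunction with eigenvalue $-qi$. We have $h_r*h_t=h_{r+t}$, and a calculation in one coordinate gives
\begin{equation}\label{eq:time}
\beta_p=h_t,\qquad\text{where}\quad e^{-qt}=1-\frac{qp}{q-1}.
\end{equation}
In particular, $h_t$ is an even, strictly positive probability distribution for every $t>0$.

\subsection{UO codes and fractionally perfect codes}

A code $C$ is UO if, for each $j=0,\dots,n$, it minimizes $\sum_{x,x'\in C}\binom{n-|x-x'|}{j}$ among the codes of its size. This is equivalent to minimizing the energy of every completely monotonic potential \cite[Lemma 4]{CZ}.

Given a real number $K\in(1,q^n]$, define $\ell\in\{0,\dots,n-1\}$ and $\theta\in(0,1]$ by $K=V_\ell+\theta S_{\ell+1}$, and let
\begin{equation}\label{eq:omega}
\omega=\omega_K=b_\ell+\theta\,(b_{\ell+1}-b_\ell).
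\end{equation}
Thus $\omega$ is a ball of volume $K$ whose outer sphere is counted with weight $\theta$.

\begin{definition}
A nonempty code $C\ne\cX$ is \emph{fractionally perfect} if $\omega_K*\one_C\equiv1$ for $K=q^n/|C|$.
\end{definition}

The case $\theta=1$ is that of perfect codes. In general these codes form a subclass of the uniformly packed codes \cite{GvT}, whose relation to smoothing was noted in \cite[Sec.~7]{smoothing}. The following criterion is a standard use of Delsarte's annihilator polynomial \cite{delsarte}.

\begin{lemma}\label{lem:criterion}
Let $C\ne\ff_q^n$ be a linear code of distance $d$ whose dual has $s$ distinct nonzero weights. If $d\ge2s$, then $C$ is fractionally perfect.
\end{lemma}

\begin{proof}
Let $d_1,\dots,d_s$ be these weights. The function $f=\prod_i(\Delta+qd_i)b_0$ depends only on $|x|$ and vanishes for $|x|>s$. Since $\one_C$ is a combination of the characters in the dual code, $f*\one_C$ is a positive constant. Scale $f$ so that this constant is $1$. A word of weight less than $s$ is at distance more than $s$ from every nonzero codeword, so $f=1$ on such words. A word of weight $s$ is at distance at least $s$ from every codeword, so the value of $f$ on it is the reciprocal of a positive integer. Finally $\sum_xf(x)=q^n/|C|=K$, and hence $f=\omega_K$.
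\end{proof}

Table~\ref{tab} lists examples. All of them are UO by \cite[Table I and Prop.~9]{CZ}.

\begin{table}[ht]
\centering
\caption{Linear codes with $d\ge 2s$}\label{tab}
\begin{tabular}{lll}
\toprule
Code & Parameters & Nonzero dual weights\\
\midrule
Single parity check & $[n,n-1,2]_q$ & $n$\\
Hamming, $n=(q^m-1)/(q-1)$ & $[n,n-m,3]_q$ & $q^{m-1}$\\
Extended binary Hamming & $[2^m,2^m-m-1,4]_2$ & $2^{m-1},2^m$\\
Binary Golay and its puncturing & $[23,12,7]_2$, $[22,12,6]_2$ & $8,12,16$\\
Extended binary Golay & $[24,12,8]_2$ & $8,12,16,24$\\
Ternary Golay and its puncturing & $[11,6,5]_3$, $[10,6,4]_3$ & $6,9$\\
Extended ternary Golay & $[12,6,6]_3$ & $6,9,12$\\
Dual of a hyperoval code, $q$ even & $[q+2,q-1,4]_q$ & $q,q+2$\\
Dual of an ovoid code, $q>2$ & $[q^2+1,q^2-3,4]_q$ & $q^2-q,q^2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Encoders and R\'enyi measures of secrecy}

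Let $M$ be uniform on $\{1,\dots,K\}$, where $2\le K\le q^n$. An \emph{encoder} is a family of distributions $P_m=P_{X|M=m}$ on $\cX$ with pairwise disjoint supports; disjointness means that the receiver decodes without error. The encoder is \emph{balanced} if $X$ is uniform on $\cX$. Equivalently, the $P_m$ are the uniform distributions on the parts of a partition of $\cX$ into $K$ equal bins. Coset schemes are balanced.

The R\'enyi divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}$, and the R\'enyi entropy is $H_\alpha(P)=\frac1{1-\alpha}\log\sum_xP(x)^\alpha$. Logarithms are to the base $q$, and the orders $\alpha=1,\infty$ are defined by continuity. We measure the leakage of an encoder by
\begin{equation}\label{eq:leak}
\cL_\alpha=D_\alpha(P_{MZ}\,\|\,P_M\times U).
\end{equation}
For $\alpha=1$ this is the effective secrecy $I(M;Z)+D_1(P_Z\|U)$ of Hou and Kramer \cite{HK}; for other orders see \cite{YT}. If the encoder is balanced, then $P_Z=U$, so $\cL_\alpha$ is the R\'enyi mutual information $I^{\mathrm R}_\alpha(M;Z)=D_\alpha(P_{MZ}\|P_M\times P_Z)$, and $\cL_1=I(M;Z)$. For a coset scheme it also equals the Sibson and Arimoto informations \cite[Lemma 3.1]{PB}, and following \cite{PB} we then denote it by $I^\star_\alpha(M;Z)$.

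Call $\psi\in C^2(0,\infty)$ \emph{admissible} if $x^2\psi''(x)$ is positive and nondecreasing. This property is preserved by rescaling the argument and by adding an affine function. For $0<\alpha<\infty$ let
\[
\psi_\alpha(x)=\frac{x^\alpha}{\alpha-1}\quad(\alpha\ne1),\qquad \psi_1(x)=x\ln x .
\]
These functions are admissible, since $x^2\psi_\alpha''(x)=\alpha x^\alpha$. Moreover, $D_\alpha(P\|Q)$ is a strictly increasing function of $\sum_xQ(x)\psi_\alpha(P(x)/Q(x))$.

\section{Codes that are optimal for every order}

Our main result is as follows.

\begin{theorem}\label{thm:main}
Let $C$ be an additive fractionally perfect code, for instance a linear code with $d\ge2s$, and let $K=q^n/|C|$. For every $p\in(0,1-1/q)$ and every $\alpha\in(0,\infty]$, the coset scheme based on $C$ minimizes $\cL_\alpha$ among all encoders with $K$ messages. In particular, it minimizes
\begin{enumerate}
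\item $I^\star_\alpha(M;Z)$ among the coset schemes based on codes of size $|C|$;
\item $I^{\mathrm R}_\alpha(M;Z)$, including the Shannon information $I(M;Z)$, among all balanced encoders with $K$ messages.
\end{enumerate}
\end{theorem}

We deduce it from a bound that holds for every $K$. With $\ell$ and $\theta$ as in \eqref{eq:omega}, put
\[
\lambda_j=(q-1)(n-j)\quad(0\le j\le\ell),\qquad \mu_j=j+1\quad(0\le j<\ell),\qquad\mu_\ell=\frac{\ell+1}{\theta}.
\]
Consider the continuous-time Markov chain on $\{0,\dots,\ell+1\}$ that moves from $j$ to $j+1$ at rate $\lambda_j$ and from $j+1$ to $j$ at rate $\mu_j$. The distribution
\[
\sigma_j=S_j/K\quad(0\le j\le\ell),\qquad\sigma_{\ell+1}=\theta S_{\ell+1}/K
\]
satisfies $\sigma_j\lambda_j=\sigma_{j+1}\mu_j$, so it is stationary. Let $Q_t$ be the distribution at time $t$ of the chain started at $0$.

\begin{theorem}\label{thm:bound}
Let $2\le K\le q^n$, let $p\in(0,1-1/q)$, and define $t$ by \eqref{eq:time}. Every encoder with $K$ messages satisfies
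\begin{equation}\label{eq:bound}
\cL_\alpha\ge D_\alpha(Q_t\|\sigma),\qquad 0<\alpha\le\infty .
\end{equation}
Equality holds if the encoder is balanced and each of its bins is a fractionally perfect code. For $\alpha<\infty$ it holds only in this case.
\end{theorem}

Translates of a fractionally perfect code are fractionally perfect, so Theorem~\ref{thm:bound} implies Theorem~\ref{thm:main}.

The proof has three steps. Lemma~\ref{lem:split} splits the noise into a part supported on the ball of radius $\ell$ and a part that contains $\omega$ as a convolution factor. A fractionally perfect code turns the second part into a constant, while another input turns it into some function $W$ of mean one. Lemma~\ref{lem:harmonic} shows that the harmonic mean of $W$ near the codewords is still at least one when there are at most $q^n/K$ codewords. Lemma~\ref{lem:scalar} converts this into an inequality for every admissible function. In the lemmas, $K\in(1,q^n]$ is any real number, $t>0$ is fixed, and $A=q^n/K$.

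The first step uses the idea of strong stationary duality of Diaconis and Fill \cite{DF} (see also the evolving sets of \cite{MP}), with the dual process stopped when it reaches $\omega$.

\begin{lemma}\label{lem:split}
There are a number $a>0$, a nonnegative combination $y$ of $b_0,\dots,b_\ell$, and a probability measure $\eta$ on $(0,t)$ such that
\begin{equation}\label{eq:split}
h_t=a\,(y+\nu*\omega),\qquad\text{where}\quad\nu=\int h_r\,d\eta(r).
\end{equation}
If $y_i$ denotes the value of $y$ on words of weight $i$, then
\begin{equation}\label{eq:density}
Q_t(i)/\sigma_i=Ka\,(1+y_i),\qquad0\le i\le\ell+1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $v_j=b_j$ for $-1\le j\le\ell$, and $v_{\ell+1}=\omega$. The function $\Delta b_j$ equals $-\lambda_j$ on words of weight $j$, equals $j+1$ on words of weight $j+1$, and vanishes elsewhere. Therefore
\begin{equation}\label{eq:rec}
\Delta v_j=\lambda_j(v_{j-1}-v_j)+\mu_j(v_{j+1}-v_j),\qquad0\le j\le\ell .
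\end{equation}
Let $T$ be the tridiagonal matrix indexed by $0,\dots,\ell$ with entries $T_{j,j-1}=\lambda_j$, $T_{jj}=-\lambda_j-\mu_j$, and $T_{j,j+1}=\mu_j$. Since all $\lambda_j$ and $\mu_j$ are positive, $e^{rT}$ has positive entries for $r>0$. Write $\pi_j(r)=(e^{rT})_{0j}$.

By \eqref{eq:rec}, the vector $(h_r*v_j)_{j=0}^\ell$ solves the linear differential system with matrix $T$ and with forcing term $\mu_\ell\,h_r*\omega$ in its last coordinate. Its coordinate $0$ is $h_r$. Variation of constants gives
\[
h_t=\sum_{j=0}^\ell\pi_j(t)\,b_j+\mu_\ell\int_0^t\pi_\ell(t-r)\,h_r*\omega\,dr .
\]
This is \eqref{eq:split} with
\[
a=\mu_\ell\int_0^t\pi_\ell(r)\,dr,\qquad y=\frac1a\sum_{j=0}^{\ell}\pi_j(t)b_j,\qquad d\eta(r)=\frac{\mu_\ell}{a}\pi_\ell(t-r)\,dr .
\]

To prove \eqref{eq:density}, regard $a_i=a(1+y_i)=a+\sum_{j=i}^\ell\pi_j$ as a function of $t$. Summing the equations $\pi'=\pi T$ over $j\ge i$ and adding $a'=\mu_\ell\pi_\ell$, we find
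\[
a_i'=\mu_{i-1}\pi_{i-1}-\lambda_i\pi_i=\mu_{i-1}(a_{i-1}-a_i)+\lambda_i(a_{i+1}-a_i),
\]
where the first term is absent for $i=0$ and the second for $i=\ell+1$. By the forward equation and the relations $\sigma_j\lambda_j=\sigma_{j+1}\mu_j$, the ratios $Q_t(i)/\sigma_i$ satisfy the same system. At $t=0$ both $Ka_i$ and $Q_t(i)/\sigma_i$ equal $K\delta_{i,0}$, so they agree for all $t$.
\end{proof}

The next lemma is the central step. It assumes nothing about the distances between the points of the support.

\begin{lemma}\label{lem:harmonic}
For each $j\in\{0,\dots,\ell\}$ there is $\kappa_j\ge0$, depending only on $n,q,K,t,j$, with the following property. If $w:\cX\to[0,\infty)$ has sum $A$ and $W=\nu*\omega*w$, then
\[
\Big\langle b_j*w,\;1-\frac1W\Big\rangle\ge\kappa_j\big(A-|\supp w|\big).
\]
\end{lemma}

\begin{proof}
Let $N=\omega*w$ and $N_r=h_r*N$. Then $\sum_zN(z)=q^n$, and $N_r>0$ for $r>0$. Define
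\[
E_j(r)=\Big\langle v_j*w,\;\frac1{N_r}-1\Big\rangle,\qquad-1\le j\le\ell+1,\quad r>0 .
\]
We bound $E_{\ell+1}$, the initial values, and the derivatives in turn.

Since $N_r=h_{r/2}*N_{r/2}$, Jensen's inequality gives $1/N_r\le h_{r/2}*(1/N_{r/2})$. As $h_{r/2}$ is even,
\[
\Big\langle N,\frac1{N_r}\Big\rangle\le\Big\langle h_{r/2}*N,\frac1{N_{r/2}}\Big\rangle=q^n .
\]
Hence $E_{\ell+1}(r)\le0$ for all $r>0$.

Now let $0\le j\le\ell$. Whenever $|z-c|\le j$ we have $N(z)\ge w(c)$. Thus $N$ is positive on the support of $b_j*w$, the function $E_j$ extends continuously to $r=0$, and
\begin{equation}\label{eq:initial}
E_j(0)=\sum_{c\in\supp w}\ \sum_{z:\,|z-c|\le j}\frac{w(c)}{N(z)}-AV_j\le\big(|\supp w|-A\big)V_j .
\end{equation}

Next, the inequality $1/u'-1/u\ge-(u'-u)/u^2$ for $u,u'>0$ shows that
\[
\frac{\partial}{\partial r}\frac1{N_r}=-\frac{\Delta N_r}{N_r^2}\le\Delta\Big(\frac1{N_r}-1\Big).
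\]
Take the inner product with the nonnegative function $v_j*w$, and use the symmetry of $\Delta$ and \eqref{eq:rec}. This gives
\[
E_j'\le\lambda_j(E_{j-1}-E_j)+\mu_j(E_{j+1}-E_j),\qquad0\le j\le\ell .
\]
Since $E_{-1}=0$ and $E_{\ell+1}\le0$, the vector $E=(E_0,\dots,E_\ell)$ satisfies $E'\le TE$ coordinatewise. The matrix $e^{(r-\tau)T}$ is nonnegative for $\tau\le r$, so $e^{(r-\tau)T}E(\tau)$ is nonincreasing in $\tau\in[0,r]$. Consequently $E(r)\le e^{rT}E(0)$, and by \eqref{eq:initial}
\[
E_j(r)\le\big(|\supp w|-A\big)\sum_{i=0}^\ell(e^{rT})_{ji}V_i .
\]
Finally, $W=\int N_r\,d\eta(r)$, so $1/W\le\int N_r^{-1}\,d\eta(r)$. The claim follows with $\kappa_j=\int\sum_i(e^{rT})_{ji}V_i\,d\eta(r)$.
\end{proof}

The third step is an inequality between real numbers. It is the only place where admissibility is used beyond strict convexity.

\begin{lemma}\label{lem:scalar}
Let $\varphi$ be admissible with $\varphi(1)=\varphi'(1)=0$. For all real $y,w\ge0$ and $W>0$,
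\[
\varphi(W+wy)-\varphi(W)\ge\varphi(1+y)+\varphi'(1+y)\Big[(w-1)y+w\Big(1-\frac1W\Big)\Big].
\]
\end{lemma}

\begin{proof}
Since $u^2\varphi''(u)$ is nondecreasing, for any $x,x'>0$, in either order,
\begin{equation}\label{eq:tangent}
\varphi'(x')-\varphi'(x)=\int_x^{x'}u^2\varphi''(u)\,\frac{du}{u^2}\ge x^2\varphi''(x)\Big(\frac1x-\frac1{x'}\Big).
\end{equation}
Let $F(y)$ be the left side of the claim minus the right side, and put $\xi=w/W$. Then $F(0)=0$. Applying \eqref{eq:tangent} with $x=1+y$ and $x'=W+wy$, we obtain
\begin{align*}
F'(y)&=w\big[\varphi'(W+wy)-\varphi'(1+y)\big]-\varphi''(1+y)\big[w(1+y)-y-\xi\big]\\
&\ge\varphi''(1+y)\Big[y+\xi-\frac{\xi(1+y)^2}{1+\xi y}\Big]
=\varphi''(1+y)\,\frac{y(1-\xi)^2}{1+\xi y}\ge0.\qedhere
\end{align*}
\end{proof}

Together the three lemmas give a bound for a single input distribution that is affine in the size of its support.

\begin{lemma}\label{lem:single}
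For every admissible $\psi$ there is $\kappa\ge0$, depending only on $n,q,K,t,\psi$, such that every distribution $P$ on $\cX$ satisfies
\begin{equation}\label{eq:single}
\frac1{q^n}\sum_z\psi\big(q^n(h_t*P)(z)\big)\ge\sum_{i=0}^{\ell+1}\sigma_i\,\psi\Big(\frac{Q_t(i)}{\sigma_i}\Big)+\kappa\big(A-|\supp P|\big).
\end{equation}
Equality implies $\omega*P\equiv1/A$. Equality holds if $P=P_C$ for a fractionally perfect code $C$ of size $A$.
\end{lemma}

\begin{proof}
Put $w=AP$ and $W=\nu*\omega*w$. By \eqref{eq:split}, $q^n\,h_t*P=Ka\,(W+y*w)$. The function
\[
\varphi(x)=\psi(Kax)-\psi(Ka)-Ka\,\psi'(Ka)(x-1)
\]
is admissible and has $\varphi(1)=\varphi'(1)=0$. Hence $\varphi(x)>0$ for $x\ne1$. In \eqref{eq:single} the argument of $\psi$ has mean one on each side, so affine terms cancel. In view of \eqref{eq:density} and $y_{\ell+1}=0$, inequality \eqref{eq:single} is therefore equivalent to
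\begin{equation}\label{eq:goal}
\sum_z\varphi\big(W(z)+(y*w)(z)\big)\ge A\Phi+q^n\kappa\big(A-|\supp w|\big),\qquad\Phi:=\sum_x\varphi(1+y(x)).
\end{equation}

Let $g(x)=\varphi'(1+y(x))$. It is a nonincreasing function of $|x|$ that vanishes for $|x|>\ell$, so $g=\sum_{j=0}^\ell g_jb_j$ with $g_j\ge0$. The function $u\mapsto\varphi(W(z)+u)-\varphi(W(z))$ is convex and vanishes at $0$, hence it is superadditive on $[0,\infty)$. Using this and then Lemma~\ref{lem:scalar}, we get for every $z$
\begin{align*}
\varphi\big(W(z)&+(y*w)(z)\big)-\varphi(W(z))
\ge\sum_{c\in\supp w}\Big[\varphi\big(W(z)+w(c)y(z-c)\big)-\varphi(W(z))\Big]\\
&\ge\sum_{c\in\supp w}\Big[\varphi\big(1+y(z-c)\big)+(w(c)-1)\,y(z-c)g(z-c)\Big]+(g*w)(z)\Big(1-\frac1{W(z)}\Big).
\end{align*}
Sum over $z$ and apply Lemma~\ref{lem:harmonic} to the last term. The result is
\[
\sum_z\varphi\big(W(z)+(y*w)(z)\big)\ge\sum_z\varphi(W(z))+A\Phi+\Big(\langle y,g\rangle-\Phi+\sum_jg_j\kappa_j\Big)\big(A-|\supp w|\big).
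\]
By convexity $\varphi(1+y)\le y\varphi'(1+y)$, so $\langle y,g\rangle\ge\Phi$. Thus the coefficient of $A-|\supp w|$ is nonnegative, and it does not depend on $P$. Since $\varphi\ge0$, this proves \eqref{eq:goal}.

Equality forces $\sum_z\varphi(W(z))=0$, that is, $\nu*(\omega*w-1)\equiv0$. Convolution with $\nu$ is invertible, because its eigenvalues $\int e^{-qir}d\eta(r)$, $0\le i\le n$, are positive. Hence $\omega*w\equiv1$.

Finally, suppose that $w=\one_C$ with $C$ fractionally perfect. Then $W\equiv1$, and the balls of radius $\ell$ around the codewords are disjoint because $b_\ell*\one_C\le\omega*\one_C=1$. Both sides of \eqref{eq:goal} then equal $A\Phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bound}]
Let $\alpha<\infty$. Apply Lemma~\ref{lem:single} with $\psi=\psi_\alpha$ to each $P_m$ and average over $m$. The supports are disjoint, so their average size is at most $A$. Therefore
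\[
\sum_{m,z}\frac1{Kq^n}\,\psi_\alpha\big(q^nP_{Z|M}(z|m)\big)\ge\sum_i\sigma_i\,\psi_\alpha\Big(\frac{Q_t(i)}{\sigma_i}\Big),
\]
which is equivalent to \eqref{eq:bound}. By the same lemma, equality holds for a balanced encoder with fractionally perfect bins. Both statements pass to the limit $\alpha\to\infty$.

Conversely, suppose that equality holds for some finite $\alpha$. Then it holds in \eqref{eq:single} for every $P_m$, so $P_m\le\omega*P_m\equiv1/A$, and each support has at least $A$ points. Since $KA=q^n$, each support has exactly $A$ points and $P_m$ is uniform on it. The encoder is thus balanced, and the identity $\omega*P_m\equiv1/A$ says that its bins are fractionally perfect.
\end{proof}

As an example, take $q=2$, $n=23$, and $K=2048$. Then $\ell=2$, $\theta=1$, and $\sigma=(1,23,253,1771)/2048$. With $\rho=1-2p$, the ratios $f_i=Q_t(i)/\sigma_i$ are
\begin{align*}
f_0&=1+506\rho^8+1288\rho^{12}+253\rho^{16},& f_1&=1+154\rho^8-56\rho^{12}-99\rho^{16},\\
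f_2&=1+26\rho^8-56\rho^{12}+29\rho^{16},& f_3&=1-6\rho^8+8\rho^{12}-3\rho^{16}.
\end{align*}
The least Shannon leakage of a balanced encoder that carries $11$ bits in $23$ bits is exactly $\sum_i\sigma_if_i\log_2f_i$, and the Golay code attains it.

Lemma~\ref{lem:single} also has a consequence for ordinary channel coding.

\begin{corollary}
Let $C$ be a fractionally perfect code, not necessarily additive, and let $p\in(0,1-1/q)$. Among all input distributions of $n$ uses of $q$SC$(p)$ with at most $|C|$ mass points, $P_C$ maximizes the output entropy $H_\alpha(P_Z)$ for every $\alpha\in(0,\infty]$. In particular, it maximizes $I(X;Z)$.
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:single} with $A=|C|$ and $\psi=\psi_\alpha$, and take a limit for $\alpha=\infty$. It remains to note that $H_\alpha(P_Z)=n-D_\alpha(P_Z\|U)$ and $I(X;Z)=H_1(P_Z)-H_1(\beta_p)$.
\end{proof}

\begin{remark}
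The bound \eqref{eq:bound} is never weaker than the bound $\log K-H_\alpha(\beta_p)$, which was given for binary codes in \cite[Lemma 3.2]{smoothing}. Indeed, $\zeta=\nu*\omega$ takes values in $[0,1]$ and has sum $K$. For finite $\alpha$, the function $\chi(x)=\psi_\alpha(Kax)$ is convex with $\chi(0)=0$, so $\chi(y+\zeta)\le\chi(y+1)-(1-\zeta)\chi(1)$ pointwise. Summing over $\cX$ gives $K^{-1}\sum_x\psi_\alpha(K\beta_p(x))\le\sum_i\sigma_i\psi_\alpha(Q_t(i)/\sigma_i)$, which is the claim. The case $\alpha=\infty$ follows by continuity.
\end{remark}

\section{UO codes that are not optimal for other orders}

We now show that Theorem~\ref{thm:main} cannot be extended to all UO codes. Let $C_1,C_2\subset\ff_7^6$ have the parity-check matrices
\[
\begin{pmatrix}1&1&1&1&1&1\\1&2&3&4&5&6\\1&4&2&2&4&1\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1&0&0&1&1&1\\0&1&0&1&2&4\\0&0&1&1&4&2\end{pmatrix},
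\]
respectively. The first is a Reed--Solomon code. In the second matrix, the block $(2^{ij})_{0\le i,j\le2}$ has inverse $3^{-1}(2^{-ij})$, so all its minors are nonzero. Thus both codes are $[6,3,4]$ MDS codes. They are UO, because every MDS code is \cite{AB}, \cite[Table I]{CZ}.

\begin{theorem}\label{thm:mds}
Let $q=7$ and $p\in(0,6/7)$. For $0<\alpha<2$, the leakage $I^\star_\alpha(M;Z)$ of $C_2$ is strictly smaller than that of $C_1$. For $2<\alpha<\infty$ it is strictly larger. Moreover, no additive code of size $7^3$ in $\ff_7^6$ minimizes $I^\star_\alpha(M;Z)$ for all three orders $\alpha=1,2,3$.
\end{theorem}

The proof uses classical counts for arcs in a projective plane \cite{hirschfeld}. The columns of a parity-check matrix of a $[6,3,4]_7$ code are six points of $PG(2,7)$, no three of them collinear. We call this set the \emph{arc} of the code, and a line through two of its points a \emph{secant}. A point outside the arc lies on at most three secants. Let $c_k$ be the number of such points that lie on exactly $k$ secants.

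\begin{lemma}\label{lem:c3}
For a $[6,3,4]_7$ code and fixed $p$, the leakage $I^\star_\alpha(M;Z)$ depends only on $c_3$. It is strictly decreasing in $c_3$ if $0<\alpha<2$, and strictly increasing if $2<\alpha<\infty$.
\end{lemma}

\begin{proof}
There are $51$ points outside the arc. Each of the $15$ secants contains $6$ of them, and $45$ pairs of secants meet outside the arc. Hence $\sum c_k=51$, $\sum kc_k=90$, and $\sum\binom k2c_k=45$, so
\begin{equation}\label{eq:counts}
c_0=6-c_3,\qquad c_1=3c_3,\qquad c_2=45-3c_3 .
\end{equation}

Let $u$ be the distribution of the syndrome of the noise. Then $I^\star_\alpha(M;Z)=3-H_\alpha(u)$, which is a strictly increasing function of $\sum_s\psi_\alpha(u(s))$. Put $\rho=1-7p/6$. The noise can be generated by placing each coordinate in a set $J$ independently with probability $1-\rho$, and then choosing a uniform vector from the subspace $\ff_7^J$ of words that vanish outside $J$. Given $J$, the syndrome is uniform on the span of the corresponding columns.

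It follows that the values of $u$ at $0$ and at the $36$ nonzero multiples of the columns do not depend on the arc. On each of the six vectors that represent a point outside the arc lying on $k$ secants, $u$ equals $u_0+k\gamma$, where
\[
u_0=7^{-3}\Pr(|J|\ge3)>0,\qquad\gamma=7^{-2}\rho^4(1-\rho)^2>0 .
\]
By \eqref{eq:counts}, $\sum_s\psi_\alpha(u(s))$ is a constant independent of the arc plus
\[
6c_3\big[\psi_\alpha(u_0+3\gamma)-3\psi_\alpha(u_0+2\gamma)+3\psi_\alpha(u_0+\gamma)-\psi_\alpha(u_0)\big].
\]
This third difference has the sign of $\psi_\alpha'''(x)=\alpha(\alpha-2)x^{\alpha-3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mds}]
Consider $C_2$ and the nine points $(1,2^i,2^j)$, $0\le i,j\le2$. After any one coordinate is deleted, such a point becomes proportional to one of the last three columns. The six of these points that are outside the arc therefore lie on three secants each, one through each unit vector. Thus $c_3\ge6$ for $C_2$.

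The arc of $C_1$ consists of the points $(1,a,a^2)$, $a\in\ff_7^*$, of the conic $x_1^2=x_0x_2$. The other two points of the conic lie on no secant. A point $(x_0,x_1,x_2)$ off the conic lies on the secant with parameters $a,b$ if and only if $x_2-(a+b)x_1+abx_0=0$, that is,
\[
b=\tau(a):=\frac{x_1a-x_2}{x_0a-x_1}.
\]
The map $\tau$ is an involution of the projective line, and it determines the point. If the point lies on three secants, then $\tau$ permutes $\ff_7^*$ without fixed points, and so preserves $\{0,\infty\}$. Then either $\tau(a)=-a$, or $\tau(a)=c/a$ with $c$ one of the three nonsquares. Thus $c_3\le4$ for $C_1$, and Lemma~\ref{lem:c3} gives the first two assertions.

For the last one, let $C$ be any additive code of size $7^3$. The sum $\sum_su(s)^2$ is the probability that the difference of two independent noise vectors lies in $C$. This is the expectation of $7^{-|J|}|C\cap\ff_7^J|$, where each coordinate now belongs to $J$ with probability $1-\rho^2$. We have $|C\cap\ff_7^J|\ge\max(1,7^{|J|-3})$, with equality for all $J$ exactly when $C$ is MDS. So a code that is optimal for $\alpha=2$ is MDS. If it has $c_3<6$, then $C_2$ is better for $\alpha=1$. Otherwise $C_1$ is better for $\alpha=3$.
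\end{proof}

\section{Discussion and open problems}

For the $q$-ary symmetric eavesdropper, universal optimality guarantees the least leakage for $\alpha=2,\infty$ and for no other positive order, whereas fractional perfection guarantees it for all of them. We do not know exactly which UO codes are optimal for Shannon information. Shortened Hamming codes and first-order Reed--Muller codes are natural candidates, but in general they do not satisfy $d\ge2s$.

For unbalanced encoders, Theorem~\ref{thm:bound} with $\alpha=1$ bounds $I(M;Z)+D_1(P_Z\|U)$. We have not shown that the second term can be dropped, so it remains open whether a nonuniform input can give a smaller $I(M;Z)$ than the Golay coset scheme.

Finally, our argument uses admissibility in Lemma~\ref{lem:scalar} and the heat semigroup in Lemmas~\ref{lem:split} and~\ref{lem:harmonic}. It therefore covers neither the total variation distance nor the erasure channels treated in \cite{PB}.

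\end{document}
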